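# Sharp Size-independent Guarantees for the Family-optimal Solution to Covariance Intersection Problems with Local Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping covariance intersection (OCI) fuses estimates whose joint error covariance is known only through $M$ bounds on overlapping parts of it. Its Kahan-family-optimal solution is computed by semidefinite programming. General theory places that solution within a factor $O(\log M)$ of the best conservative linear unbiased fusion, a guarantee that degrades as the network grows. This paper determines the loss when the overlap is local. Assume that the marginal covariance of each agent is controlled by one of the bounds, and let $\kappa$ measure how much tighter the bounds are than these marginals. We prove that the loss is at most logarithmic in the largest number of bounds within $\lceil\sqrt\kappa\rceil$ hops of a bound, whatever the size of the network. If each agent appears in at most $D\ge4$ bounds, the worst-case loss has order $\min\{\kappa,\kappa^{1/2}\log D\}$ for bounds on at most three agents, and order $\min\{\kappa,\kappa^{1/3}\log^{2/3}D\}$ for isotropic absolute and relative bounds. For nearest-neighbor bounds on $\mathbb Z^d$, with $d\ge2$ and $D\ge2d+2$ fixed, it is $(1+o(1))\,d\ln\kappa$ as $\kappa\to\infty$. The lower bounds hold for the trace and normalized determinant criteria, with a state dimension that grows with $\kappa$.

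## I. Introduction

In a large fleet of vehicles or satellites, no agent can keep track of how its estimation error is correlated with every other error. What is available is local: an agent may hold a covariance bound for itself and a few neighbors, or a bound on its error relative to a neighbor. Covariance intersection (CI) [3] fuses estimates safely using the marginal bounds alone. Overlapping covariance intersection (OCI) [2] also uses the joint bounds.

Pedroso, Heemels, and Batista [1] showed that CI and split covariance intersection (SCI) are instances of OCI. They solve all three by restricting the search to a family of ellipsoids studied by Kahan [4], which leads to a semidefinite program (SDP). The solution is optimal within the family, and the cost of the restriction is not quantified. Since the method is intended for ultra large-scale systems, one would like to know whether this cost stays bounded as the network grows.

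For two estimates the restriction costs nothing [5]–[7], while for three it can be strict [5]. The unrestricted problem is treated by robust optimization in [8]. Quantitative guarantees can be imported from the theory of semidefinite relaxations. Nesterov's theorem [9] gives a factor $\pi/2$ when the bounds concern disjoint sets of variables. The theorem of Nemirovski, Roos, and Terlaky [10] gives a factor $O(\log M)$ for $M$ arbitrary bounds, and this order is attained. Alon et al. [11] obtain size-independent factors when the *objective* is sparse and the constraints form a box. In fusion, the objective is dense and the *constraints* are sparse. We are not aware of a sharp result for this setting.

In this paper, we show that $M$ can be replaced by the number of bounds in a neighborhood. The radius of that neighborhood is the square root of a local condition number.

### A. Contributions

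The following results assume that each agent's marginal covariance is controlled by one of the bounds (Assumption 1).

- We bound the loss of the Kahan family by $O(1+\ln V(\lceil\sqrt\kappa\rceil))$, where $\kappa$ is the condition number and $V(r)$ is the largest number of bounds within $r$ hops of a bound. This is a local form of the theorem of [10] for convex objectives.
- We determine the worst-case loss up to absolute constants for networks of bounded degree. For a fixed degree it grows as $\kappa^{1/2}$ with bounds on three agents, and as $\kappa^{1/3}$ with isotropic relative bounds.
- We determine the worst-case loss on lattices of dimension $d\ge2$, including the leading constant.

### B. Notation

The Euclidean norm is $|\cdot|$, the Loewner order is $\preceq$, and $A^+$ is the Moore–Penrose inverse. The unit simplex of $\mathbb R^M$ is $\Delta^M$. The indicator of an event $A$ is $1_A$. We write $f\asymp f'$ if $f/f'$ lies between two positive absolute constants.

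## II. Local Overlap Problem

In this section, we recall the OCI problem, define the loss of the Kahan family, and bound it by local quantities.

### A. Overlapping Covariance Intersection Problem

A state $x\in\mathbb R^n$ is observed through $z=Hx+e$. The error has zero mean and second moment $R+CPC^\top$. The matrices $H$, $C$, and $R\succeq0$ are known, and the $m\times m$ matrix $P$ belongs to
$$\mathcal P=\{P\succ0:\ W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\},$$
where $W_b\ne0$ and $X_b\succ0$. The OCI problem is
$$\min_{K,B}\ J(B)\quad\text{s.t.}\quad KH=I,\quad B\succeq K(R+CPC^\top)K^\top\ \ \forall P\in\mathcal P.\tag{1}$$
We assume that it is feasible. Put $Y_b=W_b^\top X_b^{-1}W_b$ and $Y_\omega=\sum_b\omega_bY_b$. The Kahan-family problem of [1] is
$$\min_{K,B,\ \omega\in\Delta^M}J(B)\quad\text{s.t.}\quad KH=I,\quad B\succeq K(R+CPC^\top)K^\top\ \ \forall P\succ0:\ P^{-1}\succeq Y_\omega.\tag{2}$$

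The *loss* $\rho$ is the infimum of the numbers $c\ge1$ with the following property: for every $(K,B)$ feasible for (1), some $(K',B',\omega)$ feasible for (2) satisfies $B'\preceq cB$. Thus the optimal value of (2) is at most $\rho$ times that of (1) for every monotone criterion that is positively homogeneous of degree one, such as $\operatorname{tr}B$ or $(\det B)^{1/n}$.

For $p\in\mathbb R^m$, define $\|p\|_b=(p^\top Y_bp)^{1/2}$ and
$$\mathcal E=\{p:\|p\|_b\le1\ \ \forall b\}.$$

### B. Agents and Condition Number

Partition $p=(p_1,\dots,p_L)$ into blocks of arbitrary dimensions, called *agents*. A bound $b$ *involves* agent $i$ if the $i$th block column of $W_b$ is nonzero.

**Assumption 1.** For each agent $i$, there are a matrix $\Sigma_i\succ0$ and a bound $b$ such that $|p_i|_i:=(p_i^\top\Sigma_i^{-1}p_i)^{1/2}\le\|p\|_b$ for all $p$.

This holds whenever each diagonal block $P_{ii}$ lies in a principal submatrix of $P$ that is bounded by some $X_b$. One then takes $\Sigma_i$ to be the corresponding diagonal block of $X_b$.

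The *condition number* $\kappa\ge1$ is the smallest number such that
$$\|p\|_b^2\le\kappa\max_i|p_i|_i^2\qquad\text{for all }p\text{ and }b.\tag{3}$$
The maximum may be restricted to the agents involved in $b$, so $\kappa$ is determined bound by bound. For CI and SCI, $\kappa=1$. A joint bound on two scalar agents with unit variances and correlation coefficient $c$ contributes $2/(1-|c|)$.

Two bounds are *adjacent* if they involve a common agent. Let $V(r)$ be the largest number of bounds within graph distance $r$ of a bound, counting that bound itself. If each bound involves at most $k$ agents and each agent appears in at most $D$ bounds, then
$$V(r)\le(kD)^r.\tag{4}$$

### C. Size-independent Guarantee

For $Q\succeq0$, let
$$\mathrm{OPT}(Q)=\max_{p\in\mathcal E}p^\top Qp,\qquad \mathrm{SDP}(Q)=\max\{\operatorname{tr}(QZ):Z\succeq0,\ \operatorname{tr}(Y_bZ)\le1\ \forall b\}.$$
Both feasible sets are compact by Assumption 1. Let $g\ge1$ be the smallest number such that $\mathrm{SDP}(Q)\le g\,\mathrm{OPT}(Q)$ for all $Q\succeq0$. The next lemma uses standard duality to pass from this relaxation gap to the fusion problem.

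**Lemma 1.** *Under Assumption 1, if $(K,B)$ is feasible for (1), then $(K,\ KRK^\top+g(B-KRK^\top),\ \omega)$ is feasible for (2) for some $\omega\in\Delta^M$. In particular, $\rho\le g$.*

*Proof.* See Appendix A. ∎

Define $\psi(t)=t^3e^{(1-t^2)/2}$.

**Theorem 1.** *Under Assumption 1, for all $H$, $C$, and $R\succeq0$,*
$$\rho\le g\le\min\Big\{\frac\pi2\kappa,\ \ 22\big(6+\ln V(\lceil\sqrt\kappa\rceil)\big)\Big\}.\tag{5}$$
*More generally, let $r\ge1$ be an integer, let $t\ge\sqrt3$, and put $\gamma=1+\sqrt\kappa/r$. If $\delta:=\gamma\sqrt{V(r)\psi(t)}<1$, then*
$$g\le\Big(\frac{\gamma t}{1-\delta}\Big)^2.\tag{6}$$

*Proof.* See Appendix B. ∎

The first term in (5) is a direct consequence of Nesterov's argument. The second is the new estimate, and its constants are not optimized. Since $V(r)\le M$, it contains the order $O(\log M)$ of [10].

> If the bounds have bounded size, bounded degree, and bounded condition number, then the Kahan-family-optimal solution is within a constant factor of the best conservative linear unbiased fusion. The constant does not depend on the number of agents, their dimensions, or the observation model.

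## III. Networks of Bounded Degree

In this section and the next two, we show that the dependence on $\kappa$ is real and determine it. The *worst-case loss* of a class is the supremum of $\rho$ over its problems with condition number at most $\kappa$. The number of agents, the dimensions, and $H,R,C$ are unrestricted.

All lower bounds use the following certificate.

**Lemma 2.** *Let $R=0$ and $C=I$, and suppose that $\operatorname{tr}(H^\top Y_bH)\le1$ for all $b$. If $KH=I$ and $|Kp|\le c$ for all $p\in\mathcal E$, then $\rho\ge n/c^2$. The optimal values of (2) and (1) differ by at least this factor both for $J=\operatorname{tr}$ and for $J=\det^{1/n}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $\kappa\ge1$ and $D\ge4$. Consider the problems satisfying Assumption 1 in which each bound involves at most three agents and each agent appears in at most $D$ bounds. Their worst-case loss is*
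$$\asymp\min\{\kappa,\ \kappa^{1/2}\ln D\}.$$
*The lower bound holds with scalar agents.*

*Proof.* See Appendix D. ∎

For fixed $D$, (4) gives $\ln V(r)=O(r)$. Theorem 2 therefore shows that the radius $\sqrt\kappa$ in (5) cannot be replaced by one of smaller order.

**Remark 1.** The examples need a growing state dimension, because $\rho\le n$ always holds. If $Z$ is feasible for the relaxation and $u^\top Zu>0$, then $Zu/\sqrt{u^\top Zu}\in\mathcal E$. Hence the relaxation is exact for rank-one $Q$, and $\mathrm{SDP}(Q)\le\operatorname{rank}(Q)\,\mathrm{OPT}(Q)$. The matrix $Q$ in the proof of Lemma 1 has rank at most $n$.

## IV. Relative Bounds

In cooperative localization, the joint information often concerns differences of errors. We say that a problem has *isotropic relative bounds* if all agents have the same dimension and its bounds are
$$P_{ii}\preceq u_i^2I\quad\text{for every agent},\qquad P_{ii}-P_{ij}-P_{ji}+P_{jj}\preceq\sigma_{ij}^2I\quad\text{for some pairs}.$$
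We take $\Sigma_i=u_i^2I$. Then $\kappa$ is the largest of $1$ and the numbers $(u_i+u_j)^2/\sigma_{ij}^2$, so it compares absolute with relative uncertainty.

**Theorem 3.** *Let $\kappa\ge1$ and $D\ge4$. Consider the problems with isotropic relative bounds in which each agent appears in at most $D$ bounds. Their worst-case loss is*
$$\asymp\min\{\kappa,\ \kappa^{1/3}(\ln D)^{2/3}\}.$$
*The lower bound holds with scalar agents.*

*Proof.* See Appendix E. ∎

The exponent improves because each agent's error can be clipped separately with little effect on the differences. A bound that relates three agents need not survive such clipping.

## V. Lattice Networks

When agents are spread in space and interact with their neighbors, $V(r)$ grows polynomially. The loss is then logarithmic in $\kappa$, and (6) gives the correct leading constant.

**Theorem 4.** *Fix $d\ge2$ and $D\ge2d+2$. Consider the problems satisfying Assumption 1 whose agents occupy distinct points of $\mathbb Z^d$, in which each bound involves one agent or two nearest neighbors and each agent appears in at most $D$ bounds. Their worst-case loss is*
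$$(1+o(1))\,d\ln\kappa\qquad\text{as }\kappa\to\infty.$$
*The lower bound holds with two-dimensional agents.*

*Proof.* See Appendix F. ∎

> On a planar lattice of fixed degree, the worst-case loss is asymptotically $2\ln\kappa$. The examples have $M=\kappa^{1+o(1)}$ bounds. Thus locality without a bound on $\kappa$ does not improve on the order $\log M$, even for pairwise bounds in the plane.

**Remark 2.** The lower bounds in Theorems 2 and 4 persist if every bound must concern a principal submatrix of $P$. In those constructions, each bound of another form satisfies $W_bH=0$. If it involves $k_b$ agents, add $k_b^{-1}\Sigma_i^{-1}$ to each of their diagonal blocks of $Y_b$. The result is positive definite on those agents and still satisfies $\operatorname{tr}(H^\top Y_bH)\le1$. The set $\mathcal E$ does not grow, and $\kappa$ increases by at most one.

## VI. Conclusion

Under Assumption 1, the cost of the Kahan family in OCI is controlled by the bounds within about $\sqrt\kappa$ hops, however large the network is. For a fixed degree, the worst-case cost has order $\kappa^{1/2}$ with bounds on three agents and $\kappa^{1/3}$ with isotropic relative bounds. On lattices of dimension $d\ge2$ it is asymptotically $d\ln\kappa$. We have not determined whether the loss is bounded independently of $\kappa$ on chains or trees with agents of fixed dimension.

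## Appendix

### A. Proof of Lemma 1

Put $G=KC$ and $B_1=B-KRK^\top$. If $p\in\mathcal E$, then $W_bpp^\top W_b^\top\preceq X_b$ for all $b$. Hence $pp^\top$ lies in the closure of $\mathcal P$, and $Gpp^\top G^\top\preceq B_1$. Since $\mathcal E$ has nonempty interior, the column space of $G$ is contained in that of $B_1$. Moreover, $Q=G^\top B_1^+G$ satisfies $\mathrm{OPT}(Q)\le1$.

The relaxation is strictly feasible and its value is at most $g$. By semidefinite duality, $Q\preceq gY_\omega$ for some $\omega\in\Delta^M$. If $P^{-1}\succeq Y_\omega$, then $Q\preceq gP^{-1}$. Equivalently, $(B_1^+)^{1/2}GP^{1/2}$ has spectral norm at most $\sqrt g$, which gives $GPG^\top\preceq gB_1$. This proves feasibility. Finally, $KRK^\top+gB_1\preceq gB$. ∎

### B. Proof of Theorem 1

Throughout, $Z$ is feasible for the relaxation, $\xi\sim\mathcal N(0,Z)$, and $s_b=\|\xi\|_b$. Thus $\mathbb E s_b^2\le1$.

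The first lemma is the truncation argument familiar from proofs of Grothendieck-type inequalities, for example in [11].

**Lemma 3.** *Suppose that, for every feasible $Z$, there is a random vector $\eta$ with $\|\eta\|_b\le a$ surely and $\mathbb E\|\xi-\eta\|_b^2\le\delta^2$ for all $b$, where $0<\delta<1$. Then $g\le a^2/(1-\delta)^2$.*

*Proof.* Let $Z$ be optimal for $Q$. We have $\eta/a\in\mathcal E$, and $\delta^{-2}\,\mathbb E[(\xi-\eta)(\xi-\eta)^\top]$ is feasible for the relaxation. Minkowski's inequality gives
$$\sqrt{\mathrm{SDP}(Q)}=\sqrt{\mathbb E\,\xi^\top Q\xi}\le a\sqrt{\mathrm{OPT}(Q)}+\delta\sqrt{\mathrm{SDP}(Q)}.\qquad∎$$

**Lemma 4.** *If $s^2=\xi^\top Y\xi$ with $Y\succeq0$ and $\mathbb Es^2\le1$, then $\mathbb E[s^21_{s>t}]\le\psi(t)$ for $t\ge\sqrt3$.*

*Proof.* Write $s^2=\sum_j\lambda_j\zeta_j^2$ with independent standard Gaussians $\zeta_j$, where $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. For $\mu=(1-t^{-2})/2$,
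$$\mathbb Ee^{\mu s^2}=\prod_j(1-2\mu\lambda_j)^{-1/2}\le(1-2\mu)^{-1/2}=t.$$
Since $\mu\ge t^{-2}$, we have $s^21_{s>t}\le t^2e^{\mu(s^2-t^2)}$. Take expectations. ∎

The next lemma repairs violated bounds locally by a slowly varying cutoff. Such cutoffs are a standard localization device, and the length $\sqrt\kappa$ also governs the decay of inverses of banded matrices [12].

**Lemma 5.** *Let $p\in\mathbb R^m$, let $\mathcal F$ be a set of bounds, and let $r\ge1$ be an integer. Suppose that $\|p\|_b\le t$ for $b\notin\mathcal F$, and that $|p_i|_i\le h$ for every agent involved in no bound of $\mathcal F$. Then there is $\eta$ such that, for all $b$,*
$$\|\eta\|_b\le t+\frac{h\sqrt\kappa}r,\qquad\|p-\eta\|_b\le\Big(\|p\|_b+\frac{h\sqrt\kappa}r\Big)1_{\operatorname{dist}(b,\mathcal F)\le r}.$$

*Proof.* Let $d_i\in[0,\infty]$ be the minimum of $\operatorname{dist}(c,\mathcal F)$ over the bounds $c$ involving $i$. Set $\theta_i=\min\{1,d_i/r\}$ and $\eta_i=\theta_ip_i$.

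Fix $b$. Every agent involved in $b$ satisfies
$$\operatorname{dist}(b,\mathcal F)-1\le d_i\le\operatorname{dist}(b,\mathcal F).$$
Let $\theta$ be the least $\theta_i$ among these agents. On them, write $\eta=\theta p+w$ with $w_i=(\theta_i-\theta)p_i$. If $d_i=0$, then $w_i=0$. Otherwise $|p_i|_i\le h$, and so $|w_i|_i\le h/r$. By (3), $\|w\|_b\le h\sqrt\kappa/r$.

If $b\in\mathcal F$, then $\theta=0$, so $\theta\|p\|_b\le t$ in every case. This gives the first inequality. The second follows from $p-\eta=(1-\theta)p-w$, because all these $\theta_i$ equal one when $\operatorname{dist}(b,\mathcal F)>r$. ∎

To prove (6), apply Lemma 5 with $p=\xi$, $\mathcal F=\{b:s_b>t\}$, and $h=t$. Its hypothesis on the agents follows from Assumption 1. We obtain $\|\eta\|_b\le\gamma t$ and
$$\|\xi-\eta\|_b^2\le\gamma^2\max\{s_b,t\}^2\,1_{\operatorname{dist}(b,\mathcal F)\le r}\le\gamma^2\sum_{c:\ \operatorname{dist}(b,c)\le r}s_c^21_{s_c>t}.\tag{7}$$
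By Lemma 4, the expectation is at most $\gamma^2V(r)\psi(t)$. Lemma 3 gives (6).

For the second term in (5), take $r=\lceil\sqrt\kappa\rceil$, $v=\ln V(r)$, and $t^2=3v+18$. Then $\gamma\le2$ and
$$\delta\le2(3v+18)^{3/4}e^{-(v+17)/4}.$$
The right side decreases for $v\ge0$ and is below $1/4$ at $v=0$. Hence $g\le\frac{64}3(v+6)$.

For the first term, we follow [9]. Choose coordinates in which every $\Sigma_i=I$, and define $\eta$ entrywise by $\eta_j=\sqrt{Z_{jj}}\operatorname{sign}\xi_j$. Assumption 1 gives every agent's block of $\eta$ norm at most one, so $\eta/\sqrt\kappa\in\mathcal E$. Also $\mathbb E\,\eta\xi^\top=\sqrt{2/\pi}\,Z$. The second moment of $\eta-\sqrt{2/\pi}\,\xi$ is therefore $\mathbb E\,\eta\eta^\top-\frac2\pi Z$, which must be positive semidefinite. It follows that $\operatorname{tr}(QZ)\le\frac\pi2\kappa\,\mathrm{OPT}(Q)$. ∎

### C. Proof of Lemma 2

Let $P\in\mathcal P$ and $u=K^\top v$ with $v\ne0$. The vector $p=Pu/\sqrt{u^\top Pu}$ satisfies $pp^\top\preceq P$, so $p\in\mathcal E$. Thus
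$$v^\top KPK^\top v=(v^\top Kp)^2\le c^2|v|^2,$$
and $(K,c^2I)$ is feasible for (1).

Let $(K',B',\omega)$ be feasible for (2), and take $P=(Y_\omega+\epsilon I)^{-1}$. The Gauss–Markov inequality gives $B'\succeq K'PK'^\top\succeq(H^\top P^{-1}H)^{-1}$. Letting $\epsilon\to0$ yields
$$\operatorname{tr}(B'^{-1})\le\operatorname{tr}(H^\top Y_\omega H)\le1.$$
By the inequalities between the arithmetic, geometric, and harmonic means, $\frac1n\operatorname{tr}B'\ge(\det B')^{1/n}\ge n$. All claims follow. ∎

### D. Proof of Theorem 2

The upper bound follows from (4) and (5).

All our constructions have $R=0$ and $C=I$. To *tie* two linear forms of the error with tolerance $\epsilon$ means to bound the variance of their difference by $\epsilon^2$. The two forms then differ by at most $\epsilon$ on $\mathcal E$.

Here and in Appendix E, every agent is scalar, has the bound $P_{ii}\le1$, and observes $a^\top x$ for a unit vector $a$. A *copy tree* of depth $\tau$ is a complete $(D-2)$-ary tree of agents that all observe the same $a^\top x$, with each child tied to its parent. Its root and each of its leaves will appear in at most one further bound. Every agent then appears in at most $D$ bounds. Put $\lambda=\log_2(D-2)\asymp\ln D$.

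*Directions.* Let $n=2^s$. We use the tower of planar approximations of Ben-Tal and Nemirovski [13]. Let $\Phi_j$ consist of $2^{j+2}$ equally spaced angles. Define indexed families of unit vectors in $\mathbb R^{2^j}$ by
$$\mathcal A_0=\{1\},\qquad\mathcal A_{j+1}=\{(\cos\phi\;a_1,\ \sin\phi\;a_2):a_1,a_2\in\mathcal A_j,\ \phi\in\Phi_j\}.$$
By induction, $\log_2\#\mathcal A_j=3\cdot2^j-j-3$. Every angle is within $\pi/2^{j+2}$ of $\Phi_j$. A second induction and Viète's product give
$$\max_{a\in\mathcal A_s}|a^\top y|\ge|y|\prod_{j\ge0}\cos\frac{\pi}{2^{j+2}}=\frac2\pi|y|.\tag{8}$$

*Network.* For each dyadic block $I\subseteq\{1,\dots,n\}$ of size $2^j$ and each $a\in\mathcal A_j$, create an agent $(I,a)$ observing $a^\top x_I$. If $j<s$, make it the root of a copy tree with depth $\tau_j=\lceil3\cdot2^j/\lambda\rceil$ and tolerance $\epsilon$.

Suppose that $I$ has halves $I_1,I_2$ and $a=(\cos\phi\;a_1,\sin\phi\;a_2)$. Tie the error of $(I,a)$ to $\cos\phi\;e_u+\sin\phi\;e_v$ with tolerance $\epsilon$, where $u$ and $v$ are unused leaves of the trees of $(I_1,a_1)$ and $(I_2,a_2)$. A tree at level $j$ is needed $2^{j+2}\#\mathcal A_j<2^{3\cdot2^j}$ times, so it has enough leaves. Every tie satisfies $W_bH=0$, and every marginal bound satisfies $\operatorname{tr}(H^\top Y_bH)=1$.

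*Gain.* Let $K$ read the $n$ roots at level zero, so that $KH=I$. Fix $p\in\mathcal E$ and put $y=Kp$. Let $E_j$ be the largest value of $|p_{(I,a)}-a^\top y_I|$ at level $j$. Then
$$E_0=0,\qquad E_{j+1}\le\sqrt2(E_j+\tau_j\epsilon)+\epsilon.$$
Consequently,
$$E_s\le\epsilon\sum_{j<s}2^{(s-j)/2}\Big(2+\frac{3\cdot2^j}\lambda\Big)\le8\epsilon\Big(\sqrt n+\frac n\lambda\Big).$$
Choose $\epsilon$ so that the right side equals one. The marginal bounds at level $s$ give $|a^\top y|\le2$ for all $a\in\mathcal A_s$. By (8), $|y|\le\pi$, and Lemma 2 gives $\rho\ge n/\pi^2$.

The condition number is at most $(1+\sqrt2)^2/\epsilon^2\le384(\sqrt n+n/\lambda)^2$. The largest power of two for which the last expression is at most $\kappa$ satisfies $n\asymp\min\{\kappa,\sqrt\kappa\,\lambda\}$. If there is none, then $\kappa$ is bounded by an absolute constant and $\rho\ge1$ suffices. ∎

### E. Proof of Theorem 3

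*Upper bound.* If $\kappa\le\ln D$, use the first term in (5). Assume $\kappa>\ln D$, and take $\xi$ and $s_b$ as in Appendix B.

Put $\nu_i=(\mathbb E|\xi_i|^2)^{1/2}\le u_i$. Minkowski's inequality gives $|\nu_i-\nu_j|\le\sigma_{ij}$ for every relative bound. Let $\xi_i'$ be the projection of $\xi_i$ onto the centered ball of radius $5\nu_i$. Both this projection and its residual are 1-Lipschitz in the point and in the radius. Hence, for every bound,
$$\|\xi'\|_b\le s_b+5,\qquad\|\xi-\xi'\|_b\le(s_b+5)1_{A_b},$$
where $A_b$ is the event that the projection moves an agent involved in $b$. Lemma 4, applied to $|\xi_i|/\nu_i$ when $\nu_i>0$, gives $\Pr(A_b)\le2\psi(5)/25$. Therefore
$$\mathbb E\|\xi-\xi'\|_b^2\le4\big(25\Pr(A_b)+\psi(5)\big)\le12\psi(5)<0.01.$$

Let $t\ge5$. Apply Lemma 5 to $p=\xi'$ with $\mathcal F=\{b:s_b>t\}$, level $t+5$, $h=5$, and $r=\lceil\sqrt\kappa/t\rceil$. This gives $\|\eta\|_b\le7t$. As in (7), it also gives
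$$\mathbb E\|\xi'-\eta\|_b^2\le49V(r)\psi(t).$$

Take $t^2=c\,\kappa^{1/3}(\ln D)^{2/3}$ with $c$ a large absolute constant. By (4) and $\kappa>\ln D$,
$$\ln V(r)\le2\Big(1+\frac{\sqrt\kappa}t\Big)\ln D\le\frac{4t^2}c\le\frac{t^2}4.$$
Thus $49V(r)\psi(t)\le49t^3e^{1/2-t^2/4}\le1/4$ for large $c$. Lemma 3 applies with $a=7t$ and $\delta=0.6$, so $\rho\le g=O(t^2)$.

*Lower bound.* We discretize a sphere, as in the integrality gap construction of Feige and Schechtman [14]. Let $n\ge2$ and $\epsilon=1/(2\sqrt n)$. Let $\mathcal A$ be a maximal $\epsilon$-separated subset of the unit sphere of $\mathbb R^n$. Call two of its points neighbors if their distance is at most $3\epsilon$. By comparison of volumes, a point has at most $7^n$ neighbors.

For each $a\in\mathcal A$, create a copy tree observing $a^\top x$, with depth $\tau=\lceil n\log_27/\lambda\rceil$ and tolerance $\epsilon/\tau$. For each pair of neighbors, tie two unused leaves of their trees with tolerance $3\epsilon$. These are isotropic relative bounds, and all bounds satisfy $\operatorname{tr}(H^\top Y_bH)\le1$. The condition number is $16n\tau^2$.

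Let $N(a)$ be a measurable choice of nearest point of $\mathcal A$, so $|N(a)-a|\le\epsilon$. For $p\in\mathcal E$, let $f(a)$ be the entry of $p$ at the root associated with $N(a)$. Entries at neighboring roots differ by at most $5\epsilon$. Cutting a geodesic into arcs of length at most $\epsilon$ gives
$$|f(a)-f(a')|\le5\operatorname{dist}(a,a')+5\epsilon,$$
where $\operatorname{dist}$ is now geodesic distance. Thus $\tilde f(a)=\inf_{a'}\{f(a')+5\operatorname{dist}(a,a')\}$ is 5-Lipschitz and lies within $5\epsilon$ of $f$.

Let $a$ be uniform on the sphere. The Poincaré inequality states that a 1-Lipschitz function of $a$ has variance at most $1/(n-1)$ [15]. The standard deviation of $f(a)$ is therefore at most $5/\sqrt{n-1}+5\epsilon\le10/\sqrt n$.

Define $K_0z=n\,\mathbb E[a\,z_{N(a)}]$, where $z_{N(a)}$ is the observation at the root. Since $\mathbb Ea=0$ and $\mathbb Eaa^\top=I/n$, the Cauchy–Schwarz inequality gives $|K_0p|\le10$. It also shows that
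$$K_0H-I=n\,\mathbb E\big[a(N(a)-a)^\top\big]$$
has spectral norm at most $\sqrt n\,\epsilon=1/2$. Hence $K=(K_0H)^{-1}K_0$ satisfies $KH=I$ and $|Kp|\le20$ on $\mathcal E$. Lemma 2 gives $\rho\ge n/400$.

The largest $n\ge2$ with $16n\tau^2\le\kappa$ satisfies $n\asymp\min\{\kappa,\kappa^{1/3}\lambda^{2/3}\}$. If there is none, then $\kappa$ is bounded and $\rho\ge1$ suffices. ∎

### F. Proof of Theorem 4

*Upper bound.* We have $V(r)\le V_0:=D(2r+3)^d$. Fix $\theta>0$, and apply (6) with $r=\lceil\sqrt\kappa\ln\kappa\rceil$ and $t^2=(2+\theta)\ln V_0$. As $\kappa\to\infty$, we have $\gamma\to1$, $\delta\to0$, and $\ln V_0=(d/2+o(1))\ln\kappa$. Let $\theta\to0$.

*Lower bound.* Set
$$n=\lceil\ln^2\kappa\rceil,\qquad\ell=n\lfloor\sqrt\kappa/n^2\rfloor,\qquad N=(\ell-n)\ell^{d-1}/n.$$
Then $\ln N=(d/2+o(1))\ln\kappa$. Fix $\theta\in(0,1)$. We first find $N$ vectors $a$ in the unit ball of $\mathbb R^n$ such that
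$$\max_a|a^\top y|\ge(1-\theta-o(1))\sqrt{\frac{2\ln N}n}\;|y|\qquad\text{for all }y.\tag{9}$$

This is a standard random construction. Draw $N$ independent standard Gaussian vectors. Since $n/\ln N\to\infty$, their largest norm is at most $(1+o(1))\sqrt n$ with probability tending to one. For a fixed unit vector $y$, the probability that all $N$ inner products with $y$ are below $(1-\theta)\sqrt{2\ln N}$ is at most
$$\exp\big(-N^{1-(1-\theta)^2-o(1)}\big).$$
This allows a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. Passing from the net to the sphere changes the inner products by $o(1)$. Dividing all vectors by their largest norm gives (9).

Place agents on $\{1,\dots,\ell\}^d$. Call the first coordinate $i$ the column and the second coordinate $j$ the row. Let $\bar\jmath\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. Each agent has two error components $(\alpha,\beta)$ and the marginal bound $\Sigma=2I$. All ties have tolerance $\epsilon=4/\sqrt\kappa$.

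1. The $\alpha$-component in row $j$ observes $x_{\bar\jmath}$. It is tied to the $\alpha$-components of its neighbors in the direction of the first coordinate.
2. In a column $i\le n$, the $\beta$-component observes $x_i$. It is tied to the $\beta$-components of its neighbors in the other $d-1$ directions. If $\bar\jmath=i$, it is also tied to the agent's own $\alpha$.
3. The lines in the direction of the second coordinate with $i>n$ are cut into $N$ segments, each running through $\bar\jmath=1,\dots,n$. Each segment receives one vector $a$ from (9). At position $\bar\jmath$, the $\beta$-component observes $\sum_{k\le\bar\jmath}a_kx_k$. It is tied to $\beta'+a_{\bar\jmath}\alpha$, where $\beta'$ is the preceding $\beta$-component of the segment, or zero at the first position. At the last position we add the bound $\mathbb E\beta^2\le1$.

Each agent appears in at most $2d+2$ bounds. All ties satisfy $W_bH=0$, and the other bounds satisfy $\operatorname{tr}(H^\top Y_bH)\le1$. On the product of the marginal ellipsoids, each tied difference is at most $4$ in absolute value. The condition number is therefore at most $\kappa$ when $\kappa$ is large.

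Let $K$ read the $\beta$-components at $(i,1,\dots,1)$ for $i=1,\dots,n$, so that $KH=I$. Fix $p\in\mathcal E$ and put $y=Kp$. Every $\alpha$-component in row $j$ is connected to $y_{\bar\jmath}$ by at most $d\ell$ ties, so it differs from $y_{\bar\jmath}$ by at most $d\ell\epsilon$. Summing along a segment and using its final bound gives
$$|a^\top y|\le1+n\epsilon+\sqrt n\,d\ell\epsilon=1+o(1).$$
By (9) and Lemma 2,
$$\rho\ge(1-\theta-o(1))^2\,2\ln N=\big((1-\theta)^2-o(1)\big)\,d\ln\kappa.$$
Let $\theta\to0$. ∎

## References

[1] L. Pedroso, W. P. M. H. Heemels, and P. Batista, "A unified family-optimal solution to covariance intersection problems with semidefinite programming," arXiv preprint, March 2026.

[2] L. Pedroso, P. Batista, et al., the paper introducing overlapping covariance intersection, 2026, as cited in [1].

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," *Proc. American Control Conf.*, 1997.

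[4] W. Kahan, "Circumscribing an ellipsoid about the intersection of two ellipsoids," *Canad. Math. Bull.*, vol. 11, 1968.

[5] M. Reinhardt, B. Noack, P. O. Arambel, and U. D. Hanebeck, "Minimum covariance bounds for the fusion under unknown correlations," *IEEE Signal Process. Lett.*, vol. 22, no. 9, 2015.

[6] C. Cros, P.-O. Amblard, C. Prieur, and J.-F. Da Rocha, "Revisiting split covariance intersection: Correlated components and optimality," arXiv:2501.07915.

[7] J. Trumpf, B. Zamani, and C. Manzie, "Conservative fusion of unbiased partial state estimates: CI is optimal," arXiv:2507.16216.

[8] R. Forsling, A. Hansson, et al., "Conservative linear unbiased estimation under partially known covariances," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[9] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[10] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

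[11] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor, "Quadratic forms on graphs," *Invent. Math.*, vol. 163, 2006.

[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[13] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[14] U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT," *Random Structures Algorithms*, vol. 20, 2002.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
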